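# Scale-Free Layered Sampling: Optimal Local Coresets for Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative algorithms for clustering with outliers explore a neighborhood of an initial solution, so a summary of the data only has to be accurate there. For $k$-median with $z$ outliers among $n$ points of $\mathbb R^d$, Ding and Wang (2020) built such a summary with $\tilde O(kd/\epsilon^2)+(1+1/\epsilon)z$ points. Its error is $\epsilon$ times the initial cost plus $\epsilon L$, when each center moves by at most $L$. We reduce the error to $\epsilon L$, simultaneously for all $L>0$. For $z\le n/2$ we also reduce the size to $O(k\log(2k)/\epsilon^2)$, which is independent of $n$, $z$ and $d$. We prove that this size is optimal up to a constant factor, including the logarithm. The construction takes $O(knd)$ time, and it extends to any number of outliers and to $k$-means.

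## 1 Introduction

A *coreset* is a small weighted subset $S$ of a dataset $P$ on which an objective has nearly the same value as on $P$. Write $\mathcal K_1^{-z}(P,C)$ for the average distance from $P$ to a set $C$ of $k$ centers after the $z$ farthest points are discarded. The usual requirement is
$$\mathcal K_1^{-z}(S,C)\in(1\pm\epsilon)\,\mathcal K_1^{-z}(P,C)\quad\text{for all }C.\tag{1}$$
Outliers make this expensive: $\Omega(z)$ points can be necessary (Huang et al., 2023).

Ding and Wang (2020) proposed a local requirement, suited to algorithms that refine an initial solution $\tilde C$. Let $\tilde C\pm L$ be the set of solutions obtained by moving each center by at most $L$. Their main theorem gives a set of size $\tilde O(kd/\epsilon^2)+(1+1/\epsilon)z$ such that
$$\big|\mathcal K_1^{-z}(S,C)-\mathcal K_1^{-z}(P,C)\big|\le\epsilon\big(\mathcal K_1^{-z}(P,\tilde C)+L\big)\quad\text{for all }C\in\tilde C\pm L.\tag{2}$$

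### 1.1 Our Contributions

The objective changes by at most $L$ between $\tilde C$ and any solution in $\tilde C\pm L$. So when $L$ is small, the error allowed in (2) exceeds every improvement that a local algorithm could find. The size also grows with both $d$ and $z$. This leads to the question:

*how many points are needed for an error proportional to the size of the range, at all scales at once?*

We answer it for the guarantee
$$\big|\mathcal K_1^{-z}(S,C)-\mathcal K_1^{-z}(P,C)\big|\le\epsilon L\quad\text{for all }L>0\text{ and }C\in\tilde C\pm L.\tag{3}$$
Let $\kappa=n/(n-z)$. Theorem 1 achieves (3), with constant probability, using
$$O\Big(\frac{\kappa k\log(2k\kappa)}{\epsilon^2}\Big)$$
points. It assumes nothing about $P$ or $\tilde C$. Theorem 2 shows that $\Omega(\kappa k\log(2k)/\epsilon^2)$ points are necessary. Hence the optimal dimension-independent size for $z\le n/2$ is
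$$\Theta\big(k\log(2k)/\epsilon^2\big),$$
for every $k$ and every $\epsilon\le1/100$. Even the weaker guarantee (2) needs $\Omega(\min\{n,\kappa k/\epsilon^2\})$ points. For $k$-means we prove an analogous guarantee, with $\log(2k\kappa/\epsilon)$ in place of $\log(2k\kappa)$ in the upper bound.

### 1.2 Related Works

**Coresets with outliers.** Since $\mathcal K_1^{-z}(P,C)\le\mathcal K_1^{-z}(P,\tilde C)+L$, guarantee (1) implies (2), though not (3). After the work of Huang et al. (2023) and Jiang and Lou (2025), Huang, Jiang, Li and Wu (2026) achieved (1) with $O(z)+\tilde O(kd/\epsilon^2)$ points. P. Huang, Li and Wu (2026) showed that the optimal dimension-independent size for (1), required for all outlier budgets up to $z$, is
$$\Theta(z)+\tilde\Theta\big(\min\{k\epsilon^{-3},\;k^{4/3}\epsilon^{-2}+kz^{1/3}\epsilon^{-4/3}\}\big).$$
To our knowledge these are the best previous bounds for (2) on general inputs.

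Fang et al. (2025) removed the term $z$, with size $\tilde O(k^2\epsilon^{-2}\min\{\epsilon^{-2},d\})$. They assume that every cluster has at least $4z$ points and that no inlier is remote. Wang et al. (2021) extended local robust coresets to other losses.

**Uniform sampling.** For distributions on the unit ball, $s$ samples give excess clustering risk $\tilde O(\sqrt{k/s})$, both without outliers (Bucarelli et al., 2023) and with them (P. Huang, Li and Wu, 2026). Cohen-Addad et al. (2025) obtained $O(\sqrt{k\log k/s})$ for $k$-means without outliers. That is the closest precedent for our Claim 1, which also allows offsets, perturbations and localization. These errors scale with the radius of the data rather than with $L$. For one center and no outliers, Carmel et al. (2026) approximate cost differences by passing to $\ell_1$. Our formula (11) has the same origin.

**Techniques.** The threshold formula in Lemma 2 is classical (Rockafellar and Uryasev, 2000). P. Huang, Li and Wu (2026) use it for robust coresets, and they group queries by their support on a double sample, as we do in Lemma 4. The proof of Claim 1 uses chaining with mutual information (Asadi et al., 2018; Zhou et al., 2022). Its self-improvement step is in the spirit of Talagrand's ellipsoid theorem and of van Handel (2018).

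### 1.3 Preliminaries

**Clustering with outliers.** Let $P\subset\mathbb R^d$, $|P|=n$, $0\le z<n$ and $m=n-z$. For a solution $C=(c_1,\dots,c_k)$ put $x_p=\min_j\|p-c_j\|$. For weights $u\ge0$ on $P$ write $u(A)=\sum_{p\in A}u_p$. For $q\in\{1,2\}$ define
$$\mathcal K_q^{-z}(u,C)=\frac1m\min\Big\{\sum_pu'_px_p^q:\ 0\le u'\le u,\ u'(P)=(u(P)-z)_+\Big\}.$$
The case $q=1$ is $k$-median and $q=2$ is $k$-means. We identify $P$ with the weights $\mathbf 1$ and a coreset $S$ with its weights $w$.

**Solution range.** Given $\tilde C=(\tilde c_1,\dots,\tilde c_k)$, the range $\tilde C\pm L$ consists of all $C$ with $\|c_j-\tilde c_j\|\le L$ for every $j$. Put $\tilde x_p=\min_j\|p-\tilde c_j\|$. Then $|x_p-\tilde x_p|\le L$ throughout the range.

**Standard tools.** All implicit constants are absolute, and $\xi$ denotes a vector of independent uniform signs. We use Dudley's entropy bound, Doob's $L_2$ inequality, basic information inequalities, and the following three results.

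- **(T1) Concentration** (Boucheron et al., 2013, Theorem 6.10). If $Z=\sup_F\langle\xi,F\rangle$ over vectors with $\|F\|\le\sigma$, then $\Pr[Z>\mathbb EZ+y\sigma]\le e^{-y^2/8}$.
- **(T2) Majorizing measures** (Talagrand, 2014). A finite Euclidean set $T$ has nested partitions $\mathcal A_0,\mathcal A_1,\dots$ with $|\mathcal A_i|\le2^{2^i}$ such that $\sum_i2^{i/2}\operatorname{diam}A_i(e)=O(\mathbb E\max_{e'\in T}\langle g,e'\rangle)$ for all $e\in T$. Here $A_i(e)$ is the cell containing $e$, and $g$ is standard Gaussian.
- **(T3) Relative de Bruijn identity** (see Verdú, 2010). Let $\mu_\beta,\mu'_\beta$ be the convolutions of two compactly supported laws with $N(0,\beta I)$. Then $\frac d{d\beta}\mathrm{KL}(\mu_\beta\|\mu'_\beta)=-\frac12\int\|\nabla\ln(d\mu_\beta/d\mu'_\beta)\|^2d\mu_\beta$.

## 2 The Balanced Layered Sampling Framework

Following Chen (2009), Ding and Wang surround $\tilde C$ by layers of doubling radii and sample each layer uniformly. They keep the outermost $(1+1/\epsilon)z$ points. Such a sample generally errs at $\tilde C$ itself, so it cannot satisfy (3). We use layers of bounded cardinality instead, and we preserve the initial cost of each layer exactly.

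Let $P_{in}$ be the $m$ points nearest to $\tilde C$, with ties broken arbitrarily. Put $P_{out}=P\setminus P_{in}$ and $\tau=\max_{p\in P_{in}}\tilde x_p$. Cut $P_{in}$ and $P_{out}$ separately, in any order, into layers of at most $b$ points. This gives layers $H_1,\dots,H_N$ with $N\le n/b+2$.

In a layer $H$, let $o_p$ be the absolute difference between $\tilde x_p^q$ and its mean over $H$. Draw $p\in H$ uniformly.

- If $o_p=0$, set $w_p=|H|$.
- Otherwise draw $p'\in H$ on the opposite side of the mean, with probability proportional to $o_{p'}$. Set $w_p=|H|o_{p'}/(o_p+o_{p'})$ and $w_{p'}=|H|o_p/(o_p+o_{p'})$.

All other weights in $H$ are zero. This is the classical two-point decomposition of a centered distribution, and a case of balanced sampling (Deville and Tillé, 2004).

**Lemma 1.** *Always $w(H)=|H|$ and $\sum_Hw_p\tilde x_p^q=\sum_H\tilde x_p^q$. Moreover $\mathbb Ew_p=1$ for every $p$.*

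*Proof.* The identities follow from the choice of weights, and $\mathbb Ew_p=1$ is clear if $o_p=0$. The values $o_p$ have the same sum $o$ on both sides of the mean. So an opposite pair $\{p,p'\}$ is drawn with probability $(o_p+o_{p'})/(|H|o)$, and $\mathbb Ew_p=\sum_{p'}o_{p'}/o=1$. ∎

Next we replace the choice of outliers by the choice of a threshold. For $C\in\tilde C\pm L$ and $u\in\{\mathbf 1,w\}$, let $J=[(\tau-L)_+,\tau+L]$ and
$$\Phi_u(t)=\sum_{p\in P_{in}}u_p\min\{x_p,t\}^q-\sum_{p\in P_{out}}u_p(t^q-x_p^q)_+ .$$

**Lemma 2.** *We have $m\,\mathcal K_q^{-z}(u,C)=\max_{t\in J}\Phi_u(t)$, and some maximizer satisfies $u(\{p:x_p<t\})\le m$.*

*Proof.* Since $u(P_{in})=m$, we have $\Phi_u(t)=mt^q-\sum_pu_p(t^q-x_p^q)_+$. This is at most $\sum_pu'_px_p^q$ for every $0\le u'\le u$ of total weight $m$. Equality can be attained when $u(\{x_p<t\})\le m\le u(\{x_p\le t\})$.

Every point of $P_{in}$ has $x_p\le\max J$, and every point of $P_{out}$ has $x_p\ge\min J$. Hence the least $t\in J$ with $u(\{x_p\le t\})\ge m$ exists and satisfies both inequalities. ∎

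Call $Q=(L,C,t)$ a *query* if $L>0$, $C\in\tilde C\pm L$ and $t\in J$. Its normalized increments are
$$f_p=\begin{cases}(\min\{x_p,t\}-\tilde x_p)/L,&p\in P_{in},\\ -(t-x_p)_+/L,&p\in P_{out}.\end{cases}$$
They lie in $[-2,1]$ and vanish outside $U=P_{in}\cup\{p:x_p<t\}$. By Lemma 1, the difference $\Phi_w(t)-\Phi_{\mathbf 1}(t)$ equals
$$L\sum_p(w_p-1)f_p\qquad\text{if }q=1,\tag{4}$$
$$\sum_{P_{in}}(w_p-1)(2L\tilde x_pf_p+L^2f_p^2)+\sum_{P_{out}}(w_p-1)(2Ltf_p+L^2f_p^2)\qquad\text{if }q=2.\tag{5}$$

## 3 $k$-Median/Means Clustering with Outliers

> **Algorithm 1: Balanced Layered Sampling**
>
> **Input:** $P$, $z$, a solution $\tilde C$, $q\in\{1,2\}$, and $\epsilon,\eta\in(0,1)$.
>
> 1. Put $\delta=\epsilon/100$. Put $\nu_0=m$ if $q=1$, and $\nu_0=\delta^2m$ if $q=2$.
> 2. Put $M=2kn/\nu_0$ and $\Gamma=k\min\{d,\ln M\}+\ln(M/\eta)$.
> 3. Form the layers with $b=\max\{1,\lfloor c_0\delta^2m/\Gamma\rfloor\}$, where $c_0$ is a small absolute constant.
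> 4. Sample the layers independently by the rule of Section 2.
>
> **Output:** the weighted set $S$ of sampled points.

**Theorem 1.** *Algorithm 1 runs in $O(knd)$ time and returns $S\subseteq P$ with $|S|=O(\kappa\Gamma/\epsilon^2)$. With probability at least $1-\eta$, the following holds for all $L>0$ and all $C\in\tilde C\pm L$. If $q=1$,*
$$\big|\mathcal K_1^{-z}(S,C)-\mathcal K_1^{-z}(P,C)\big|\le\epsilon L.\tag{6}$$
*If $q=2$,*
$$\big|\mathcal K_2^{-z}(S,C)-\mathcal K_2^{-z}(P,C)\big|\le\epsilon L\Big(\sqrt{\mathcal K_2^{-z}(P,\tilde C)}+L\Big).\tag{7}$$

**Remark 1.** (1) Computing the distances $\tilde x_p$ takes $O(knd)$ time. Selection and sampling take $O(n)$ time. The size bound follows from $|S|\le2N$.

(2) For $q=1$ and $z\le n/2$, the size is $O(\epsilon^{-2}(k\min\{d,\log 2k\}+\log\frac1\eta))$. For $z>n/2$, the bound of Ding and Wang exceeds $n$. So our size is never worse than theirs, up to a constant factor.

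(3) By (6), a minimizer over $\tilde C\pm L$ computed on $S$ is within $2\epsilon L$ of the best cost in that range. The value $L$ may be chosen after seeing $S$.

If $b=1$ then $S=P$, so from now on we assume $b\le c_0\delta^2m/\Gamma$. We first bound the sums in (4) and (5) uniformly over all queries. The main tool is the next claim, whose proof follows the references. Write $\|f\|_\omega^2=\sum_p\omega_pf_p^2$.

**Claim 1.** *Let $\omega\ge0$ be weights on $P$, and let $\nu>0$ and $M\ge2$ satisfy $k\,\omega(P)\le M\nu$. Fix vectors $\phi_{pj}$ ($p\in P$, $0\le j\le k$) of norm at most $1$ in a Hilbert space, with $\phi_{p0}=0$. Consider a finite family of triples $(v,e,F)$, where $v$ lies in that space, $e=(e_{pj})$ is a real array and $F\in\mathbb R^N$. For each triple put*
$$f_p=\min_{0\le j\le k}\big(\langle v,\phi_{pj}\rangle+e_{pj}\big).\tag{8}$$
*Suppose that:*

- *(a) $\|v\|^2=O(k)$, and the points at which $j=0$ is not a minimizer have weight at most $\nu$;*
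- *(b) $\mathbb E\max_e\sum_{p,j}g_{pj}\sqrt{\omega_p}\,e_{pj}=O(\sqrt{k\nu})$ for independent standard Gaussians $g_{pj}$;*
- *(c) $\|F\|^2\le4\nu$, and $\|F-F'\|\le\|f-f'\|_\omega$ for any two triples.*

*Then $\mathbb E\max_F\langle\xi,F\rangle=O(\sqrt{k\nu\ln M})$.*

The scale $L$ ranges over all positive numbers. Even so, a few families of the form (8) cover all queries.

**Lemma 3.** *Let $\omega(P)\le2n$ and $\nu\ge\nu_0$. Assign to each query a vector $F\in\mathbb R^N$ such that*
$$\|F\|\le\|f\|_\omega,\qquad\|F-F'\|\le\|f-f'\|_\omega.\tag{9}$$
*The queries with $\omega(U)\le\nu$ split into $O(M^2)$ classes, each with $\mathbb E\sup\langle\xi,F\rangle=O(\sqrt{k\nu\min\{d,\ln M\}})$.*

*Proof.* **Rewriting the increments.** Treat the threshold as center $0$. Put $r_{p0}=\tau$ and $D_{p0}=\vartheta=(t-\tau)/L$. For $j\ge1$ put $r_{pj}=\|p-\tilde c_j\|$ and $D_{pj}=(\|p-c_j\|-r_{pj})/L$. Let
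$$a_{pj}(L)=\min\Big\{3,\ \frac{r_{pj}-\min_ir_{pi}}L\Big\}.$$
Then
$$f_p=\min_{0\le j\le k}\big(a_{pj}(L)+D_{pj}\big)-\vartheta\,1_{p\in P_{out}}.\tag{10}$$
Without the truncation at $3$, this is the definition of $f_p$. Truncation changes neither the minimum nor the minimizers, because $|D_{pj}|\le1$ and some $a_{pj}$ is zero.

We now linearize $D_{pj}$. Let $\gamma\sim N(0,I_d)$, and let $s$ be an independent standard Cauchy variable. For $y\in\mathbb R^d$ and $\|h\|\le1$,
$$\|y-h\|-\|y\|=\sqrt{\tfrac\pi2}\;\mathbb E_\gamma\int_0^{\langle\gamma,h\rangle}\operatorname{sgn}(s'-\langle\gamma,y\rangle)\,ds'=\langle V(h),\Psi(y)\rangle.\tag{11}$$
The inner product is in $L_2$ of the law of $(\gamma,s)$, and
$$\Psi(y)=\operatorname{sgn}(s-\langle\gamma,y\rangle),\qquad V(h)=\sqrt{\tfrac\pi2}\,\pi(1+s^2)\operatorname{sgn}(s)\,1[s\text{ is between }0\text{ and }\langle\gamma,h\rangle].$$
Here $\|\Psi(y)\|=1$ and $\|V(h)\|^2=\frac{\pi^2}2\mathbb E\int_0^{|\langle\gamma,h\rangle|}(1+s^2)\,ds=O(1)$. Thus for $j\ge1$,
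$$D_{pj}=\langle V_j,\Psi_{pj}(L)\rangle,\qquad V_j=V\Big(\frac{c_j-\tilde c_j}L\Big),\qquad\Psi_{pj}(L)=\Psi\Big(\frac{p-\tilde c_j}L\Big).$$

**The classes.** Let $E_{pj}(L)$ be the event that $s$ lies between $0$ and $\langle\gamma,p-\tilde c_j\rangle/L$. These events shrink as $L$ grows, and $\Psi_{pj}(L)=\operatorname{sgn}(s)(1-2\cdot1_{E_{pj}(L)})$ almost surely. Define
$$\Xi(L)=\sum_p\omega_p\Big(\sum_{j=0}^ka_{pj}(L)+\sum_{j=1}^k\Pr[E_{pj}(L)]\Big)\in[0,7M\nu].$$
Every summand is nonincreasing in $L$. Classify the queries by $\lfloor\Xi(L)/\nu\rfloor$ and $\lfloor M\vartheta\rfloor$. This gives $O(M^2)$ classes.

**The bound with $\ln M$.** Since $\xi$ takes finitely many values, it suffices to treat a finite subset of a class. Let $L_0$ and $L_1$ be its largest and smallest scales, so that $\Xi(L_1)-\Xi(L_0)\le\nu$.

Work in the direct sum of $k$ copies of $L_2$. Put $v=(V_1,\dots,V_k)$, and let $\phi_{pj}$ be $\Psi_{pj}(L_0)$ placed in the $j$-th copy. Then (10) has the form (8) with
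$$e_{pj}=a_{pj}(L)+1_{j\ge1}\langle V_j,\Psi_{pj}(L)-\Psi_{pj}(L_0)\rangle+\vartheta\,(1_{j=0}-1_{p\in P_{out}}).$$
Condition (a) holds because $j=0$ is a minimizer whenever $x_p\ge t$. Condition (c) follows from (9).

For (b), we may subtract a fixed array from $e$ and treat the three terms separately. For a nested family of sets $B$ of pairs $(p,j)$, with largest member $B^*$, Doob's inequality gives
$$\mathbb E\max_B\Big(\sum_Bg_{pj}\sqrt{\omega_p}\Big)^2\le4\sum_{B^*}\omega_p.\tag{12}$$

- For the first term, write $a_{pj}(L)-a_{pj}(L_0)=\int_0^31[a_{pj}(L_0)\le y<a_{pj}(L)]\,dy$ and apply (12) for each $y$. By Cauchy–Schwarz, the contribution is at most $\sqrt{12\nu}$.
- For the second term, apply (12) for each $j$ and each value of $(\gamma,s)$, and integrate. This gives
$$\mathbb E\max_L\sum_j\Big\|\sum_pg_{pj}\sqrt{\omega_p}\big(\Psi_{pj}(L)-\Psi_{pj}(L_0)\big)\Big\|^2\le16\nu.$$
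Since $\|v\|=O(\sqrt k)$, the contribution is $O(\sqrt{k\nu})$.
- In the third term, $\vartheta$ varies by at most $1/M$. The contribution is at most $M^{-1}\sqrt{(k+1)\omega(P)}=O(\sqrt\nu)$.

Claim 1 now gives $O(\sqrt{k\nu\ln M})$.

**The bound with $d$.** Take two queries of a class and $0<\theta\le1$. Suppose that their values of $\vartheta$, and of each $(c_j-\tilde c_j)/L$, are within distance $\theta$. Suppose also that $|\Xi(L)-\Xi(L')|\le\theta^2\nu$. By (10) and (11),
$$(f_p-f'_p)^2=O\Big(\theta^2+\sum_j|a_{pj}(L)-a_{pj}(L')|+\sum_{j\ge1}\big|\Pr[E_{pj}(L)]-\Pr[E_{pj}(L')]\big|\Big).$$
Summing over $U\cup U'$ and using monotonicity gives $\|f-f'\|_\omega=O(\theta\sqrt\nu)$. So the class has an $O(\theta\sqrt\nu)$-net of size $(O(1)/\theta)^{kd+3}$. Dudley's bound gives $O(\sqrt{kd\nu})$. ∎

**Lemma 4.** *Let $\psi(y)=y$ or $\psi(y)=y^2$. Let $\lambda_p\ge0$ be fixed numbers such that $\sum_pw_p\lambda_p^2\le n$ for every outcome $w$. With probability at least $1-\eta/5$, every query satisfies*
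$$\Big|\sum_p(w_p-1)\lambda_p\psi(f_p)\Big|\le\delta\sqrt{m(\nu_0+\mu_\lambda)},\qquad\text{where }\mu_\lambda=\sum_{p\in U}(1+w_p)\lambda_p^2 .\tag{13}$$

*Proof.* Let $w'$ be an independent copy of $w$, and put
$$\omega_p=(w_p+w'_p)\lambda_p^2,\qquad F_i=\frac1{4\sqrt{2b}}\sum_{p\in H_i}(w_p-w'_p)\lambda_p\psi(f_p).$$
The function $\psi$ vanishes at $0$ and is $4$-Lipschitz on $[-2,1]$. Also $(w+w')(H_i)\le2b$. So Cauchy–Schwarz gives (9).

Exchanging $w$ and $w'$ within $H_i$ preserves their joint law and $\omega$, and it flips the sign of $F_i$. We may therefore condition on $(w,w')$ and replace $\sum_iF_i$ by $\langle\xi,F\rangle$.

Apply Lemma 3 and (T1) to each class, each sign, and each $\nu=2^i\nu_0\le4n$. There are $O(M^3)$ cases. By a union bound, with probability at least $1-\eta/10$, all queries satisfy
$$\Big|\sum_p(w_p-w'_p)\lambda_p\psi(f_p)\Big|=O\big(\sqrt{b\,\Gamma\,(\nu_0+\omega(U))}\big).\tag{14}$$

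Now suppose $w$ violates (13), and fix a violating query. The sum $\sum_p(w'_p-1)\lambda_p\psi(f_p)$ has mean zero. Its variance is at most $16b\sum_U\lambda_p^2$, by independence of the layers and Cauchy–Schwarz. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ this sum has absolute value at most $8\sqrt{b\mu_\lambda}$ and $\omega(U)\le4\mu_\lambda$. In that case (14) fails, provided $c_0$ is small enough. Hence (13) fails with probability at most $\eta/5$. ∎

Write $K=\mathcal K_q^{-z}(P,\tilde C)$. Apply Lemma 4 to $\lambda=1_{P_{in}}$ and $\lambda=1_{P_{out}}$, with both choices of $\psi$. If $q=2$ and $K>0$, apply it also to $\lambda_p=1_{p\in P_{in}}\tilde x_p/\sqrt K$ with $\psi(y)=y$. Lemma 1 verifies the hypothesis each time.

Put $\mu(t)=\sum_{p\in P_{out}:\,x_p<t}(1+w_p)$. With probability at least $1-\eta$, all queries satisfy
$$\Big|\sum_{P_{in}}(w_p-1)\psi(f_p)\Big|\le2\delta m,\qquad\Big|\sum_{P_{out}}(w_p-1)\psi(f_p)\Big|\le\delta\sqrt{m(\nu_0+\mu(t))},\tag{15}$$
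and, if $q=2$,
$$\Big|\sum_{P_{in}}(w_p-1)\tilde x_pf_p\Big|\le2\delta m\sqrt K.\tag{16}$$

From now on we assume these bounds and fix $L$ and $C\in\tilde C\pm L$. Let $u$ be either of $\mathbf 1$ and $w$, and let $\bar u$ be the other. Let $t_1$ be the maximizer of $\Phi_u$ given by Lemma 2.

One difficulty remains. The weights $\bar u$ may put a large mass just below $t_1$, and then (15) is weak at $t_1$. The next lemma shows that a small decrease of the threshold removes this mass.

**Lemma 5.** *Let $\nu\ge\nu_0$, and suppose $u(\{p\in P_{out}:x_p<t_1\})\le\nu$. Then some $t_2\in J$ satisfies $\mu(t_2)\le4\nu$ and $0\le t_1-t_2\le14\delta L\sqrt{m/\nu}$.*

*Proof.* The function $\mu$ is nondecreasing, left-continuous, and zero at $\min J$. For $i\ge2$, let $s_i$ be the largest $t\in J$ with $t\le t_1$ and $\mu(t)\le2^i\nu$. Then $s_i=t_1$ for large $i$.

Consider $G(t)=\sum_{P_{out}}(\bar u_p-u_p)(t-x_p)_+$. On $(s_i,s_{i+1})$ its slope is at least $\mu(t)-2\nu\ge2^{i-1}\nu$. At both endpoints, (15) gives $|G|\le\delta L\sqrt{2^{i+2}m\nu}$. Hence
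$$s_{i+1}-s_i\le8\cdot2^{-i/2}\,\delta L\sqrt{m/\nu}.$$
Sum over $i\ge2$ and take $t_2=s_2$. ∎

### 3.1 Case (i): $k$-Median

By Lemma 2, we may apply Lemma 5 with $\nu=m$. The slope of $\Phi_u$ is at most $m$, so $\Phi_u(t_2)\ge\Phi_u(t_1)-14\delta mL$. By (4) and (15), $|\Phi_u(t_2)-\Phi_{\bar u}(t_2)|\le(2+\sqrt5)\delta mL$. Therefore
$$m\,\mathcal K_1^{-z}(\bar u,C)\ge\Phi_{\bar u}(t_2)\ge m\,\mathcal K_1^{-z}(u,C)-19\delta mL.$$
This holds for both choices of $u$, which proves (6).

### 3.2 Case (ii): $k$-Means

Put $R=\sqrt K+L$, $T=\max\{t_1,R\}$ and $\nu=mR^2/T^2$. Lemma 1 and Minkowski's inequality give $\sum_{P_{in}}u_px_p^2\le mR^2$. Thus
$$u(\{p\in P_{in}:x_p\ge t\})\le mR^2/\max\{t,R\}^2.\tag{17}$$
Since $u(\{x_p<t_1\})\le u(P_{in})$, it follows that $u(\{p\in P_{out}:x_p<t_1\})\le\nu$.

For $t\in J$ we have $T\le\max\{t,R\}+2L\le3\max\{t,R\}$. So by (17), the slope of $\Phi_u$ on $J$ is at most $6mR^2/T$. By (15) and (16), the first sum in (5) is always at most $4\delta mLR$ in absolute value.

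If $\nu\ge\nu_0$, take $t_2$ from Lemma 5. Then $\Phi_u(t_1)-\Phi_u(t_2)\le84\delta mLR$. The second sum in (5) at $t_2$ has absolute value at most $3TL\,\delta\sqrt{5m\nu}\le7\delta mLR$.

If $\nu<\nu_0$, then $R/T<\delta$. Take $t_2=\min J$, where the second sum vanishes. Then $\Phi_u(t_1)-\Phi_u(t_2)\le2L\cdot6mR^2/T\le12\delta mLR$.

In both cases $\Phi_{\bar u}(t_2)\ge\Phi_u(t_1)-95\delta mLR$. Lemma 2, applied with both choices of $u$, gives (7). This completes the proof of Theorem 1. ∎

## 4 Lower Bounds

**Theorem 2.** *Let $q\in\{1,2\}$, $k\ge1$ and $0<\epsilon\le1/100$.*

- *(i) For all $n>z\ge0$ there is an instance with $\mathcal K_q^{-z}(P,\tilde C)=1$ on which every weighted subset with error at most $2\epsilon$ on $\tilde C\pm1$ has size $\Omega(\min\{n,\kappa k/\epsilon^2\})$.*
- *(ii) For every integer $\kappa\ge1$ there is an instance with $n/(n-z)=\kappa$ on which every weighted subset satisfying (6), respectively (7), for all $L>0$ has size $\Omega(\kappa k\log(2k)/\epsilon^2)$.*

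Part (i) applies to the original guarantee (2). It uses the standard-basis instance of Cohen-Addad et al. (2022).

*Proof of (i).* Let $P$ be the standard basis of $\mathbb R^n$, and put all initial centers at the origin. Suppose $|S|\le n/2$. Accuracy at $\tilde C$ gives $m':=w(P)-z\in[m/2,2m]$, and so $m'/w(P)\le2/\kappa$. Hence the $\min\{|S|,\lceil2|S|/\kappa\rceil\}$ heaviest points of $S$ form a set $B$ of weight at least $m'$.

Split $B$ into at most $k$ groups of size at most $g=\lceil|B|/k\rceil$. Let $C$ consist of the normalized sums of the groups, repeated if necessary. Every point of $B$ is at squared distance at most $2-2/\sqrt g$ from $C$.

Obtain $C'$ from $C$ by a coordinate permutation that moves $B$ outside $S$. Every point of $S$ is at squared distance $2$ from $C'$. Both solutions lie in $\tilde C\pm1$ and have the same cost on $P$. Their costs on $S$ differ by at least $1/(2\sqrt{2g})$, so $g\ge1/(128\epsilon^2)$. Finally $2|S|/\kappa\ge|B|-1\ge k(g-1)$. ∎

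*Proof of (ii).* For $k\le3$, use part (i). Otherwise put $h=\lfloor\frac12\log_2k\rfloor$, $r=2^h$ and $g=\lfloor(40\epsilon)^{-2}\rfloor$.

**The instance.** Index $r^2$ centers by the affine plane $\mathbb F_r^2$, and place the other centers far away. Identify $\mathbb F_r$ with $\{0,1\}^h$. Take $\kappa r^2g$ *colors*. Give each color $\chi$ a direction $\theta_\chi\in\mathbb F_r$, using all directions equally often.

Let $e_\chi$ and $b_j$ ($j\in\mathbb F_r^2$) be orthonormal vectors, and put $\tilde c_j=b_j$. For each color $\chi$ and each $1\le i\le h$, include the point
$$p_{\chi,i}=\frac{e_\chi}{\sqrt2}+\frac1r\sum_{j\in N_{\chi,i}}b_j,\qquad N_{\chi,i}=\{(x,y):\text{bit }i\text{ of }y+\theta_\chi x\text{ is }1\}.$$
Thus $n=\kappa r^2gh$, and we set $m=r^2gh$.

Each point has norm $1$. Its squared distance to $b_j$ is $\tau^2=2-2/r$ if $j\in N_{\chi,i}$, and $2$ otherwise. Letting $L\to0$ at $C=\tilde C$ forces $w(P)=n$. We show that $|S|>n/8$, which proves the bound.

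**Assigning colors to centers.** Suppose $|S|\le n/8$. Call a color *light* if at most half of its points lie in $S$. At least three quarters of the colors are light.

For a color $\chi$, consider the centers $j$ such that $j\in N_{\chi,i}$ holds exactly when $p_{\chi,i}\notin S$. They form a line of direction $\theta_\chi$. Take a maximal assignment of light colors to centers on their lines, with at most $g$ colors per center. Call a center *full* if it receives $g$ colors.

At least $r^2g/8$ colors are assigned. This is clear if at least $r^2/8$ centers are full. Otherwise, note that $\ell\le r$ lines of distinct directions cover at least $\ell r-\binom\ell2\ge\ell r/2$ centers. So fewer than $r/4$ directions contain a line of full centers. By maximality, all light colors of the other directions are assigned, and these are at least half of all colors.

Let $B$ be the set of points outside $S$ whose color is assigned. Then $|B|\ge m/16$.

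**The bad solution.** Put $c_j=b_j+\frac L{\sqrt g}\sum_\chi e_\chi$, summing over the colors assigned to $j$. Then $C\in\tilde C\pm L$. For small $L$, the nearest center to $p_{\chi,i}$ still has its index in $N_{\chi,i}$. Therefore
$$x_p^2=\tau^2-L\sqrt{2/g}\;1_{p\in B}+o(L)\qquad(L\to0).$$
Since $w(B)=0$ and $|B|\ge m/16$,
$$\mathcal K_q^{-z}(S,C)-\mathcal K_q^{-z}(P,C)\ge\frac q2\,\tau^{q-2}\sqrt{\frac2g}\cdot\frac L{16}-o(L)\ge\frac{\tau^{q-1}L}{32\sqrt g}-o(L).$$
The allowed error is $\epsilon\tau^{q-1}L+o(L)$. This contradicts $\sqrt g\le1/(40\epsilon)$. ∎

## 5 Conclusion

For $k$-median with $z\le n/2$ outliers, $\Theta(k\log(2k)/\epsilon^2)$ weighted input points are necessary and sufficient for error $\epsilon L$ at every scale, when the dimension is unrestricted. More generally, our bounds match whenever $\kappa\le(2k)^{O(1)}$ for $k$-median, and whenever $\kappa/\epsilon\le(2k)^{O(1)}$ for $k$-means. Outside these ranges a single logarithmic factor separates them. We leave that gap open, along with the optimal size in fixed dimension.

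## 6 Proof of Claim 1

Rescale $\omega$ and $F$ so that $\nu=1$. Project the vectors $\phi_{pj}$ onto the finite-dimensional span of the vectors $v$. Let $(v,e,F)$ be a triple maximizing $\langle\xi,F\rangle$, viewed as a function of $\xi$.

For each $p$ choose a minimizer $j(p)$ in (8), taking $0$ when possible. Below, $a$ ranges over the pairs $(p,j)$ with $j\ge1$. For such a pair put $\omega_a=\omega_p$, $\chi_a=1[j(p)=j]$ and $\bar\rho_a=\mathbb E\chi_a$. Then
$$\sum_a\omega_a\bar\rho_a\le1,\qquad\sum_a\omega_a\le M.\tag{18}$$

We reveal the maximizer gradually. For a $\sigma$-field $\mathcal G$, define its *distortion*
$$\mathcal D(\mathcal G)=\mathbb E\big\|f-\mathbb E[f|\mathcal G]\big\|_\omega^2+\sum_a\omega_a\,\mathbb E\big[\chi_a\langle v-\mathbb E[v|\mathcal G],\phi_a\rangle^2\big].$$
For a filtration $(\mathcal F_l)$ that is trivial for $l<0$, put
$$\mathcal R=\sum_{l\ge0}2^{-l}I(\xi;\mathcal F_l),\qquad\mathcal S=\sum_{l\ge0}2^l\,\mathcal D(\mathcal F_l),$$
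where $I$ denotes mutual information.

**Step 1: it suffices to achieve $\mathcal R=O(k)$ and $\mathcal S=O(\ln M)$.** Pinsker's inequality and the independence of the signs give $\mathbb E\|\mathbb E[\xi|\mathcal F_l]\|^2\le2I(\xi;\mathcal F_l)$. Condition (c), applied to two conditionally independent copies, gives $\mathbb E\|F-\mathbb E[F|\mathcal F_l]\|^2\le\mathcal D(\mathcal F_l)$. This tends to $0$ when $\mathcal S$ is finite. Expanding $F$ into martingale differences and using Cauchy–Schwarz,
$$\mathbb E\langle\xi,F\rangle=\sum_{l\ge0}\mathbb E\big\langle\mathbb E[\xi|\mathcal F_l],\ \mathbb E[F|\mathcal F_l]-\mathbb E[F|\mathcal F_{l-1}]\big\rangle=O\big(\sqrt{\mathcal R(1+\mathcal S)}\big).$$

**Step 2: revealing $e$.** Give the arrays the norm $(\sum_{p,j}\omega_pe_{pj}^2)^{1/2}$. By (b) and (T2), the diameters $d_i=\operatorname{diam}A_i(e)$ satisfy $\sum_i2^{i/2}d_i=O(\sqrt k)$.

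Let $i(l)$ be the least $i$ with $2^l\sqrt k\,d_i\le2^{i/2}$, and let $X_l=A_{i(l)}(e)$. This is a stopping rule, so the cells $X_l$ form nested partitions. A prefix code describes $X_l$ with $O(2^{i(l)})$ bits, so its entropy is $H(X_l)=O(\mathbb E2^{i(l)})$.

Consider the levels $l\ge0$ with $i(l)=i$. They satisfy $2^ld_i\le2^{i/2}/\sqrt k$. If $i\ge1$, they also satisfy $2^{-l}<\sqrt k\,d_{i-1}2^{-(i-1)/2}$. Summing geometric series over these levels, and then summing over $i$, gives
$$\sum_l2^l\,\mathbb E\operatorname{diam}(X_l)^2=O(1),\qquad\sum_l2^{-l}H(X_l)=O(k).\tag{19}$$

**Step 3: improving a filtration.** Call a filtration *admissible* if $X_l$ is $\mathcal F_l$-measurable for all $l\ge0$. From an admissible filtration we construct another one with
$$\mathcal R'\le\tfrac12\mathcal R+O(k),\qquad\mathcal S'\le\tfrac12\mathcal S+O(\ln M).\tag{20}$$
This proves the claim. Indeed, the filtration with $\mathcal F_l=\sigma(\xi)$ for all $l\ge0$ has finite $\mathcal R$ and $\mathcal S=0$. Finitely many iterations of (20) then give what Step 1 requires.

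Choose coordinates in which $\mathbb E[vv^{\mathsf T}]=\operatorname{diag}(\alpha_i)$, so that $\sum_i\alpha_i=O(k)$. Put $y_{li}=2^l\alpha_i$. Call coordinate $i$ *visible* at level $l$ if $y_{li}\ge1/M$, and in that case put
$$\sigma_{li}^2=2^{-l}\min\{1,1/y_{li}\}.$$
Let $v_l=\mathbb E[v|\mathcal F_l]$. Using fresh independent standard Gaussians $Z_{li}$, define for $l\ge0$
$$G_l=\big(v_{l+5,i}/\sigma_{li}+\sqrt{\beta_l}\,Z_{li}\big)_{i\text{ visible}},\qquad\mathcal F'_l=\mathcal F_{l-5}\vee\sigma(X_l,G_0,\dots,G_l).$$
The constants $\beta_l\in[1,2]$ are chosen in increasing order of $l$ in Step 7.

The new filtration is admissible. Also, $\mathcal F'_l$ is contained in the $\sigma$-field generated by $\mathcal F_{l+5}$ and the fresh noise. So for functions of $\xi$, conditioning on $\mathcal F_{l+5}\vee\mathcal F'_l$ is the same as conditioning on $\mathcal F_{l+5}$.

**Step 4: the information.** Put $\varepsilon_{li}=\mathbb E(v_{l+5,i}-v_{l-5,i})^2$. Orthogonality of martingale increments gives $\varepsilon_{li}\le\alpha_i$ and $\sum_l\varepsilon_{li}\le10\alpha_i$.

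Suppose we condition on a $\sigma$-field that contains $\mathcal F_{l-5}$ and does not involve $Z_l$. We may then subtract the known vector $v_{l-5}$ from the signal in $G_l$. By the Gaussian channel bound, the conditional information that $G_l$ carries about $\xi$ is at most
$$B_l=\tfrac12\sum_{i\text{ visible}}\ln(1+\varepsilon_{li}/\sigma_{li}^2).$$
The chain rule therefore gives
$$I(\xi;\mathcal F'_l)\le I(\xi;\mathcal F_{l-5})+H(X_l)+\sum_{l'=0}^lB_{l'}.$$
Coordinate $i$ contributes at most $\varepsilon_{li}$ to $2^{-l}B_l$ if $y_{li}\le1$, and at most $\alpha_i\ln(1+y_{li}^2)/y_{li}$ otherwise. Hence $\sum_l2^{-l}B_l=O(\sum_i\alpha_i)=O(k)$. Together with (19), this proves the first half of (20).

**Step 5: the distortion.** Fix $l$ and write $\mathcal G=\mathcal F'_l$. Let $\bar f,\bar v,\bar e$ be the conditional means of $f,v,e$ given $\mathcal F_{l+5}$. Put $\check v=\mathbb E[v|\mathcal G]$, $\Delta=\bar v-\check v$, $\rho_a=\mathbb E[\chi_a|\mathcal G]$, and
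$$W_l=\sum_a\omega_a\,\mathbb E\big[(\chi_a+\rho_a)\langle\Delta,\phi_a\rangle^2\big].$$
Denote the second term of $\mathcal D(\mathcal G)$ by $D_2$. Since $v-\check v=(v-\bar v)+\Delta$, we have $D_2\le2\mathcal D(\mathcal F_{l+5})+2W_l$.

The first term of $\mathcal D(\mathcal G)$ is at most $\mathcal D(\mathcal F_{l+5})+\mathbb E\|\bar f-\mathbb E[\bar f|\mathcal G]\|_\omega^2$. Let a star denote a copy of $(\xi,\bar f)$ drawn conditionally independently given $\mathcal G$. Symmetry and Jensen's inequality give
$$\mathbb E\|\bar f-\mathbb E[\bar f|\mathcal G]\|_\omega^2=\mathbb E\|(\bar f-\bar f^*)_+\|_\omega^2\le\mathbb E\|(\bar f-f^*)_+\|_\omega^2 .$$
Because $f_p$ is a minimum, $\bar f_p\le\langle\bar v,\phi_{pj}\rangle+\bar e_{pj}$ for every $j$. Taking $j=j^*(p)$,
$$\bar f_p-f_p^*\le\langle\Delta,\phi_{pj}\rangle-\langle v^*-\check v,\phi_{pj}\rangle+(\bar e-e^*)_{pj}.$$
The three terms have weighted mean squares at most $W_l$, $D_2$ and $\mathbb E\operatorname{diam}(X_l)^2$. For the last one, note that $e^*\in X_l$ and that $\bar e$ lies in the convex hull of $X_l$. Altogether,
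$$\mathcal D(\mathcal F'_l)\le9\,\mathcal D(\mathcal F_{l+5})+11W_l+3\,\mathbb E\operatorname{diam}(X_l)^2 .$$
Since $9\cdot2^{-5}<1/2$, it remains by (19) to prove $\sum_l2^lW_l=O(\ln M)$.

**Step 6: bounding $W_l$.** Let $\zeta$ have coordinates $\sqrt{\beta_l}\,\sigma_{li}Z_{li}$ where $i$ is visible, and $0$ elsewhere. Put $\zeta_a=\langle\zeta,\phi_a\rangle$ and
$$V_{la}=\sum_{i\text{ visible}}\sigma_{li}^2\phi_{ai}^2,\qquad V'_{la}=\sum_{i\text{ not visible}}\alpha_i\phi_{ai}^2.$$
The definitions and $\|\phi_a\|\le1$ give
$$2^lV_{la}\le1,\qquad\sum_l2^lV_{la}=O(\ln M),\qquad\sum_l2^lV'_{la}\le2/M.\tag{21}$$

Since $G_l$ is $\mathcal G$-measurable, $\Delta=\mathbb E[\zeta|\mathcal G]-\zeta$ on the visible coordinates. The part of $\langle\Delta,\phi_a\rangle$ from the other coordinates has mean square at most $V'_{la}$, because $\mathbb E[\Delta\Delta^{\mathsf T}]\preceq\mathbb E[vv^{\mathsf T}]$.

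The noise is independent of $\chi_a$, so $\mathbb E[\chi_a\zeta_a^2]\le2\bar\rho_aV_{la}$. Jensen's inequality gives $\mathbb E[(\chi_a+\rho_a)\mathbb E[\zeta_a|\mathcal G]^2]\le2\,\mathbb E[\rho_a\zeta_a^2]$. Consequently
$$W_l=O\Big(\sum_a\omega_a\big(\bar\rho_aV_{la}+V'_{la}+\mathbb E[\rho_a\zeta_a^2]\big)\Big).$$

Fix the other observations that generate $\mathcal G$. Since $\bar v$ is bounded, $\rho_a$ is then a smooth function of $G_l$ with bounded gradient. It is either positive or identically zero. Put $\mathcal I_{la}=\mathbb E[\|\nabla\rho_a\|^2/\rho_a]$, with $0/0=0$.

Write $\zeta_a=\sqrt{\beta_lV_{la}}\,Z$, where $Z=\langle Z_l,\theta\rangle$ for a fixed unit vector $\theta$. Gaussian integration by parts gives
$$\mathbb E[\rho_aZ^2]=\bar\rho_a+\sqrt{\beta_l}\,\mathbb E[Z\,\partial_\theta\rho_a]\le\bar\rho_a+\tfrac12\mathbb E[\rho_aZ^2]+\mathcal I_{la}.$$
Thus $\mathbb E[\rho_a\zeta_a^2]\le4V_{la}(\bar\rho_a+\mathcal I_{la})$. By (18) and (21),
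$$\sum_l2^lW_l=O\Big(\ln M+\sum_l\sum_a\omega_a\mathcal I_{la}\Big).\tag{22}$$

**Step 7: choosing the noise levels.** For a $\sigma$-field $\mathcal H$, put
$$\mathcal E(\mathcal H)=\sum_a\omega_a\,\mathbb E\big[\mathbb E[\chi_a|\mathcal H]\,\ln\mathbb E[\chi_a|\mathcal H]\big].$$
By Jensen's inequality, $\mathcal E$ is nondecreasing in $\mathcal H$. By (18) and the inequality $x\ln(1/x)\le x\ln M+1/M$, it takes values in $[-1-\ln M,\,0]$.

Suppose $\beta_0,\dots,\beta_{l-1}$ are chosen, and let $\beta_l=\beta$ vary in $[1,2]$. By Step 3, $\mathcal E(\mathcal F'_l)$ always lies between $\mathcal E(\mathcal F_{l-5})$ and $\mathcal E(\mathcal F_{l+5})$.

Condition on the observations other than $G_l$. Apply (T3) to two laws of the signal in $G_l$: its law given $\chi_a=1$, and its law without this extra condition. By Bayes' rule, the ratio of the smoothed densities is proportional to $\rho_a$. Averaging and integrating over $\beta$ gives
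$$\int_1^2\sum_a\omega_a\mathcal I_{la}\,d\beta=2\Big(\mathcal E(\mathcal F'_l)\big|_{\beta=1}-\mathcal E(\mathcal F'_l)\big|_{\beta=2}\Big)\le2\big(\mathcal E(\mathcal F_{l+5})-\mathcal E(\mathcal F_{l-5})\big).$$
Choose $\beta_l$ at which the integrand is at most the right-hand side. The sum over $l$ telescopes, so
$$\sum_l\sum_a\omega_a\mathcal I_{la}\le20(1+\ln M).$$
With (22), this proves the second half of (20), and Claim 1 follows. ∎
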